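# A Direct Proof of the Feasibility Guarantee for Contextual Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constraint conditioned on observed features can be approximated by a weighted average over past data. Rahimian and Pagnoncelli proved that, with high probability, every feasible point of a tightened approximation is feasible for the true problem, both at a given feature vector and at all feature vectors simultaneously. Their proof slices and discretizes the decision set. We prove both statements from the same consistency assumptions, using one deterministic inequality and one union bound over features. The covering factor disappears from the bounds, and the Lipschitz condition and the positive margin become unnecessary. We also correct a constant in the uniform bound and give an example showing that the correction is needed.

**Keywords:** Chance constraints, Contextual optimization, Sample average approximation, Feasibility guarantees

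## 1 Introduction

A chance constraint [3] requires a decision to satisfy a random inequality with a prescribed probability. When features are observed before the decision is made, the relevant probability is the conditional one: a stock level that suffices on 95% of all days may be inadequate on most holidays. Building on the weighted estimators of Bertsimas and Kallus [2] and on sample average approximation [5, 7], Rahimian and Pagnoncelli [8] replace this conditional probability by a weighted empirical frequency. Their main result [8, Theorem 3] bounds, for a general compact decision set, the probability that the approximation admits a decision that is in fact infeasible.

The proof in [8] adapts that of Luedtke and Ahmed [5, Theorem 10]. It divides the decisions into bands according to their true reliability and builds a finite net inside each band. It then applies a separate theorem for finite decision sets, and passes from the nets to all decisions by Lipschitz continuity. The simplest earlier proof we know for a theorem of this type is due to Yan, Parise, and Bitar [10, Theorem 2], in the setting without features. They avoid the bands by covering only the infeasible decisions. They still use a net, an estimate of its size, the Lipschitz step, and a union bound over decisions.

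A different and standard principle is that a uniformly accurate estimate of a constraint function yields an accurate feasible set. Wang and Ahmed [9] use it for expected-value constraints, and Lan, Wang, and Lam [4, Theorem 3] give a guarantee of this kind for chance-constrained decision rules. For conditional feasibility in a distributionally robust model, see [11].

Our first contribution is to show that this principle proves all of [8, Theorem 3], with a better bound and no discretization of the decisions. The nets in [5, 10] serve to extend a concentration bound from one decision to all of them. The hypothesis of [8] is already uniform over decisions, so no extension is needed. The ingredients of our proof are not new. The deterministic inequality appears in [8, equation (21)], where it is used for finite decision sets and followed by a union bound over decisions. The passage from one feature vector to all is the classical equicontinuity argument [6], also used in [8, Lemma 1], and we carry it out in full. What we add is the observation that these two steps suffice.

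Our second contribution concerns the constant in the uniform bound. The statement of [8, Lemma 1] asserts only that this constant exists, and its proof proposes a maximum where a sum is required. We use the sum, and we show that the feasibility bound can fail with the maximum.

Section 2 describes the model. Section 3 states the assumptions and proves the guarantees. Section 4 gives the example, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbb 1\{\cdot\}$ for an indicator. A norm is fixed on each of $\mathbb R^{d_u}$ and $\mathbb R^{d_x}$, and $\mathcal N_\eta(x)$ is the open ball of radius $\eta$ about $x$. Events that appear in hypotheses are taken to be measurable. A lower bound on the probability of any other set means that the set contains an event of at least that probability.

## 2 Background on Contextual Chance-Constrained Programming

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\mathcal Y$, where the feature space $\mathcal X\subset\mathbb R^{d_x}$ is compact. Let $\mathcal U\subset\mathbb R^{d_u}$ be a nonempty set of decisions, and let $G(u,\cdot)$ be a measurable real function for each $u\in\mathcal U$. Fix a version of the conditional distribution of $Y$ given $X$. For a reliability level $\epsilon\in(0,1]$, define

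$$
m(u;x):=P\{G(u,Y)\le 0\mid X=x\},\qquad 
\mathcal U_\epsilon(x):=\{u\in\mathcal U\mid m(u;x)\ge\epsilon\}.
$$

Given a cost function $f$, the contextual problem is

$$
\min\{f(u)\mid u\in\mathcal U_\epsilon(x)\}. \tag{C-CCP}
$$

The data $\mathcal E_n=\{(X^i,Y^i)\}_{i\in[n]}$ are independent copies of $(X,Y)$, with joint distribution $P^n$. Let $W_n^i(x,\mathcal E_n)$, $i\in[n]$, be nonnegative weights that sum to one. For a level $\alpha\in(0,1]$ and a margin $\lambda\ge0$, define

$$
M_n^\lambda(u;x):=\sum_{i\in[n]}W_n^i(x,\mathcal E_n)\,\mathbb 1\{G(u,Y^i)+\lambda\le0\},
$$

$$
\mathcal U_{n,\alpha}^\lambda(x):=\{u\in\mathcal U\mid M_n^\lambda(u;x)\ge\alpha\}.
$$

The data-driven problem is

$$
\min\{f(u)\mid u\in\mathcal U^\lambda_{n,\alpha}(x)\}. \tag{DDC-CCP}
$$

We abbreviate $M_n:=M_n^0$. Since the weights are nonnegative, $M_n^\lambda\le M_n$.

## 3 Finite Dataset Guarantees

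Section 3.1 records the hypotheses of [8], and Section 3.2 contains the theorem and its complete proof. Section 3.3 is a complement that the proof does not use.

### 3.1 Consistency of Estimation: Assumptions and Constants

The estimation error and its modulus of continuity are

$$
R_n(x):=\sup_{u\in\mathcal U}|M_n(u;x)-m(u;x)|,\qquad
\omega_n(\eta):=\sup_{\substack{x,x'\in\mathcal X\\ \|x-x'\|<\eta}}|R_n(x)-R_n(x')|.
$$

The following are Assumptions 1–3 of [8]. The constants $A,B,A',B'$ are positive and independent of $n$. The sequences $a(n),b(n)$ are nonnegative and tend to infinity.

**Assumption 1.** *(Pointwise consistency) For every $\kappa>0$ and every $x$ in a set $\mathcal X_0\subseteq\mathcal X$ of full measure,*

$$
P^n\{R_n(x)\ge\kappa\}\le A(\kappa,x)\exp\{-a(n)B(\kappa,x)\}.
$$

**Assumption 2.** *(Stochastic equicontinuity) For every $\kappa>0$ there is a radius $\eta(\kappa)>0$ such that*

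$$
P^n\{\omega_n(\eta(\kappa))\ge\kappa\}\le A'(\kappa)\exp\{-b(n)B'(\kappa)\}.
$$

**Assumption 3.** *There is $L\in(0,\infty)$ such that $G(\cdot,y)$ is $L$-Lipschitz for every $y\in\mathcal Y$.*

To define the constants of the uniform guarantee, fix $\kappa>0$. As in [8], take centers $x_1,\dots,x_r\in\mathcal X_0$ such that the balls $\mathcal N_{\eta(\kappa/2)}(x_k)$ cover $\mathcal X$. Set

$$
\begin{aligned}
c(n)&:=\min\{a(n),b(n)\},\\
C(\kappa)&:=A'(\kappa/2)+\sum_{k\in[r]}A(\kappa/2,x_k),\\
D(\kappa)&:=\min\Big\{B'(\kappa/2),\ \min_{k\in[r]}B(\kappa/2,x_k)\Big\}.
\end{aligned}\tag{1}
$$

By compactness, such centers exist whenever $\mathcal X_0$ is dense in $\mathcal X$. Density is automatic when $\mathcal X$ is the support of the measure in Assumption 1. The requirement that the centers lie in $\mathcal X_0$ is implicit in [8], where Assumption 1 is applied at each of them, and we adopt it for the uniform statements. Some such convention is unavoidable, because the assumptions say nothing about $R_n$ at an isolated point of measure zero.

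### 3.2 Feasibility Results

The theorem to be proved is the following.

**Theorem 1** (Rahimian and Pagnoncelli [8, Theorem 3]). *Let Assumptions 1–3 hold, and let $\mathcal U$ be compact with diameter $\theta$. For $0<\beta<\alpha-\epsilon$ and $\lambda>0$, put*

$$
\kappa:=\alpha-\epsilon-\beta,\qquad 
K:=\left\lceil\frac1\beta\right\rceil\left\lceil\left(\frac{2L\theta}{\lambda}\right)^{d_u}\right\rceil .
$$

*Then, for almost every $x\in\mathcal X$,*

$$
P^n\{\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\}\ge1-K\,A(\kappa,x)\exp\{-a(n)B(\kappa,x)\},
$$

*and*

$$
P^n\{\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\text{ for all }x\in\mathcal X\}\ge1-K\,C(\kappa)\exp\{-c(n)D(\kappa)\}.
$$

The second factor of $K$ counts the points of a net, so it must be read as $1$ when $\mathcal U$ is a single point. Thus $K\ge1$. We prove the theorem with $K$ replaced by $1$, and without Assumption 3 or compactness of $\mathcal U$.

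**Theorem 2.** *Let $0<\kappa\le\alpha-\epsilon$ and $\lambda\ge0$. Under Assumption 1, for every $x\in\mathcal X_0$,*

$$
P^n\{\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\}\ge1-A(\kappa,x)\exp\{-a(n)B(\kappa,x)\}. \tag{2}
$$

*If Assumption 2 also holds, then*

$$
P^n\{\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\text{ for all }x\in\mathcal X\}\ge1-C(\kappa)\exp\{-c(n)D(\kappa)\}. \tag{3}
$$

*Proof.* If the inclusion fails at $x$, some $u\in\mathcal U$ has $M_n^\lambda(u;x)\ge\alpha$ and $m(u;x)<\epsilon$. Hence

$$
R_n(x)\ \ge\ M_n(u;x)-m(u;x)\ \ge\ M_n^\lambda(u;x)-m(u;x)\ >\ \alpha-\epsilon\ \ge\ \kappa. \tag{4}
$$

Assumption 1 now gives (2).

For (3), put $\eta:=\eta(\kappa/2)$. Every $x\in\mathcal X$ lies in some $\mathcal N_\eta(x_k)$, so $\sup_xR_n(x)\le\max_kR_n(x_k)+\omega_n(\eta)$. By (4), failure at any $x$ implies $\sup_x R_n(x)\ge\kappa$, and

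$$
\begin{aligned}
P^n\Big\{\sup_{x\in\mathcal X}R_n(x)\ge\kappa\Big\}
&\le\sum_{k\in[r]}P^n\{R_n(x_k)\ge\kappa/2\}+P^n\{\omega_n(\eta)\ge\kappa/2\}\\
&\le C(\kappa)\exp\{-c(n)D(\kappa)\}
\end{aligned}\tag{5}
$$

by Assumptions 1 and 2 and the definitions (1). □

*Proof of Theorem 1.* Apply Theorem 2 with $\kappa=\alpha-\epsilon-\beta$, and use $K\ge1$. □

**Remark 1.** In [8], the triple $(c,C,D)$ is introduced by Lemma 1 of that paper, which asserts that some triple satisfies the tail bound (5). We have constructed one. By (4), the guarantee (3) also holds for every other such triple, so nothing is lost by the choice (1).

**Remark 2.** Taking $\lambda=0$ and $\kappa=\alpha-\epsilon$ gives the guarantee for finite decision sets [8, Theorem 2], without its factor $|\mathcal U|$. The finite and infinite cases therefore need no separate treatment.

The bound translates directly into a sufficient dataset size.

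**Proposition 1.** *Let Assumption 1 hold, and let $\alpha>\epsilon$, $\lambda\ge0$, $x\in\mathcal X_0$, and $\rho\in(0,1)$. Then $\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)$ with probability at least $1-\rho$ whenever*

$$
a(n)\ge\frac{1}{B(\alpha-\epsilon,x)}\log\frac{A(\alpha-\epsilon,x)}{\rho}.
$$

*Proof.* Substitute this inequality into (2) with $\kappa=\alpha-\epsilon$. □

**Remark 3.** The terms $d_u\log\lceil2L\theta/\lambda\rceil+\log\lceil1/\beta\rceil$ of [8, Proposition 3] are absent. The dimension of $\mathcal U$ can still matter, because the constants in Assumption 1 control a supremum over $\mathcal U$. The factor $K$ charges for the size of $\mathcal U$ a second time.

### 3.3 Feasibility from Bounds at a Fixed Decision

Regression bounds such as those in [8, Lemmas 2–4] concern a single response variable, and hence a single decision. If only such bounds are available in place of Assumption 1, a net becomes useful. The nets of [5, 8, 10] are built from the true reliability, so in the contextual setting they change with $x$. Splitting the margin in half, a device familiar from margin bounds in learning theory [1], lets one net serve every $x$. Write $m^t(u;x):=P\{G(u,Y)+t\le0\mid X=x\}$.

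**Proposition 2.** *Let Assumption 3 hold, let $\mathcal U$ have diameter $\theta<\infty$, and let $\lambda>0$, $\alpha>\epsilon$, and $\mathcal V\subseteq\mathcal X$. Suppose that, for each fixed $z\in\mathcal U$,*

$$
P^n\Big\{\sup_{x\in\mathcal V}\big(M_n^{\lambda/2}(z;x)-m^{\lambda/2}(z;x)\big)\ge\alpha-\epsilon\Big\}\le\delta .
$$

*Then*

$$
P^n\{\mathcal U^\lambda_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\text{ for all }x\in\mathcal V\}\ge1-(1+4L\theta/\lambda)^{d_u}\,\delta .
$$

*Proof.* Put $s:=\lambda/(2L)$, and let $\mathcal Z\subseteq\mathcal U$ be a maximal set with pairwise distances greater than $s$. The balls of radius $s/2$ about its points are disjoint and lie in one ball of radius $\theta+s/2$. Comparing volumes gives $|\mathcal Z|\le(1+4L\theta/\lambda)^{d_u}$.

By maximality, each $u\in\mathcal U$ is within distance $s$ of some $z\in\mathcal Z$. For this $z$ and every $y$,

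$$
G(u,y)\le G(z,y)+\lambda/2\le G(u,y)+\lambda .
$$

It follows that, for every $x$,

$$
M_n^\lambda(u;x)-m(u;x)\le M_n^{\lambda/2}(z;x)-m^{\lambda/2}(z;x).
$$

If $u\in\mathcal U^\lambda_{n,\alpha}(x)\setminus\mathcal U_\epsilon(x)$, the left side exceeds $\alpha-\epsilon$. A union bound over $z\in\mathcal Z$ finishes the proof. □

## 4 Example: A Toy Problem with Finitely Many Features

The proof of [8, Lemma 1] ends with the choices of $c$ and $D$ in (1), but with

$$
C_{\max}(\kappa):=\max\Big\{A'(\kappa/2),\ \max_{k\in[r]}A(\kappa/2,x_k)\Big\}
$$

in place of $C(\kappa)$. Since $C\le(r+1)C_{\max}$, Theorem 2 yields the uniform bound of Theorem 1 even with $C_{\max}$ whenever $K\ge r+1$. In general that version is false, as we now show.

Let $X$ be uniform on $\mathcal X=[r]$, with $r\ge6$. Let $Y=-1$ if $X=1$, and $Y=1$ otherwise. Take $\mathcal U=[0,1]$ and $G(u,y)=y-u$, so that $L=\theta=1$ and the decision $u=1$ is always feasible. Choose $\alpha=\lambda=1$, $\epsilon=1/4$, and $\beta=1/2$, which gives $K=4$.

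At the feature $x$, put all the weight on the first observation with $X^i=x$. If there is none, use the first observation with $X^i=1$. If there is none of those either, use observation $1$.

Put $q:=1-1/r$. We have $R_n(x)=0$ whenever $x$ occurs in the data, so $P^n\{R_n(x)\ge\kappa\}\le q^n$. Also, $\omega_n(1/2)=0$. Assumptions 1 and 2 therefore hold with

$$
A=A'=1,\qquad B=B'=\log(1/q),\qquad a(n)=b(n)=n,\qquad \eta=1/2.
$$

With $C_{\max}=1$, the probability that the inclusion fails at some feature would be at most $4q^n$.

Suppose that $j\in\{2,\dots,r\}$ is the only feature value missing from the data. Then $M_n^\lambda(0;j)=1$ and $m(0;j)=0$, so the inclusion fails at $j$. These $r-1$ events are disjoint, and each has probability at least $q^n-(r-1)(1-2/r)^n$. As $n\to\infty$, the failure probability is thus at least

$$
(r-1-o(1))\,q^n,
$$

which exceeds $4q^n$ for large $n$. Theorem 2 gives the upper bound $(r+1)q^n$. In this example, (3) is therefore asymptotically tight up to the factor $(r+1)/(r-1)$.

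## 5 Conclusions

An infeasible decision can pass the weighted empirical test only if the estimation error exceeds $\alpha-\epsilon$. Under the assumptions of [8], this observation proves the pointwise feasibility guarantee, and a union bound over features proves the uniform one. The argument applies to arbitrary decision sets and to the approximation without a margin. A natural next step is to find sharp constants in Assumptions 1 and 2 for particular weights and constraint families, since Theorem 2 turns them into feasibility bounds with no further dependence on the decision set.

## References

[1] Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Trans. Inf. Theory 44*(2), 525–536.

[2] Bertsimas, D. and N. Kallus (2020). From predictive to prescriptive analytics. *Management Sci. 66*(3), 1025–1044.

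[3] Charnes, A. and W. W. Cooper (1959). Chance-constrained programming. *Management Sci. 6*(1), 73–79.

[4] Lan, H., T. Wang, and H. Lam (2026). Pretrain-then-calibrate: Enhancing optimality-feasibility tradeoff in chance-constrained contextual optimization. arXiv:2612.37981.

[5] Luedtke, J. and S. Ahmed (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim. 19*(2), 674–699.

[6] Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. *Econometrica 59*(4), 1161–1167.

[7] Pagnoncelli, B. K., S. Ahmed, and A. Shapiro (2009). Sample average approximation method for chance constrained programming: Theory and applications. *J. Optim. Theory App. 142*(2), 399–416.

[8] Rahimian, H. and B. Pagnoncelli (2023). Data-driven approximation of contextual chance-constrained stochastic programs. *SIAM J. Optim. 33*(3). Statements, constants, and numbering are cited from the preprint version.

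[9] Wang, W. and S. Ahmed (2008). Sample average approximation of expected value constrained stochastic programs. *Oper. Res. Lett. 36*(5), 515–519.

[10] Yan, S., F. Parise, and E. Bitar (2022). Data-driven approximations of chance constrained programs in nonstationary environments. arXiv:2205.03748.

[11] Yang, H., N. Jiang, and G. Lyu (2026). Contextual distributionally robust chance-constrained programs: Exact reformulations and valid inequalities. arXiv:2609.23739.
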